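# Characterizations of the solution mappings of parametric set optimization problems with auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which set-valued mappings are solution mappings of parametric set optimization problems under the order of Karaman et al., when auxiliary decision variables may be projected away. The parameter set, the feasible sets and the objective values are compact, the data are continuous, and the image space is finite-dimensional. A bounded nonempty-valued mapping into $\mathbb R^n$ with $G_\delta$ graph comes from a strictly $m$-quasiconnected problem if and only if it is lower semicontinuous and has a continuous selection. A version for arbitrary graphs is also proved. The objective can be chosen Lipschitz and strictly $m$-quasiconvex. For closed-valued mappings, one auxiliary variable and an interval-valued objective suffice. We also give exact descriptions for problems without convexity, for strictly $m$-convex problems (up to closure of the values), and for strictly quasiconnected problems under the lower set less order. In particular, upper semicontinuity of the $m$-minimal solutions can fail on any prescribed meagre set of parameters, contrary to two published theorems.

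**Mathematics Subject Classification:** 90C31, 49J53, 54C60, 54C65

**Keywords:** Set optimization; Stability; Minkowski difference; Semicontinuity; Inverse maximum theorem

## 1 Introduction

Set optimization compares the values of a set-valued objective as whole sets. It contains vector and interval optimization, and it is used in economics, finance and decision making under uncertainty; see [2, 3].

A central question is how solutions move when the data move. Xu and Li [4] and Han and Huang [5] obtained semicontinuity of solution mappings by means of level mappings. Zhang and Huang [6] treated locally Lipschitz objectives. Han [7] studied convergence of solution sets under cone quasiconnectedness, and Chen and Han [8] proved contractibility results. Recently, Peng et al. [9] gave stability conditions for orders induced by improvement sets. Such results leave open whether their hypotheses imply anything more. For scalar problems, inverse theorems answer this question. Komiya [10] proved a converse of Berge's maximum theorem for upper semicontinuous mappings with compact convex values. Hempel et al. [11] showed that every continuous piecewise affine function is a linear image of the solution of a parametric linear program. We know of no counterpart in set optimization.

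Karaman et al. [12] used the Minkowski difference to define partial orders on bounded sets. Stability for these orders was studied in [13, 14]. Yang, Li and Xu [1] stated that, for locally Lipschitz and strictly $m$-quasiconnected objectives with compact convex values, the $m$-minimal solution mapping is compact-valued and both upper and lower semicontinuous.

We find exactly what these hypotheses imply, for compact data and a finite-dimensional image space. As in [11], we allow auxiliary variables, that is, we describe the linear images $\Phi(\lambda)\subseteq\mathbb R^n$ of the solution sets. Our main result, Theorem 3.1, shows that a bounded nonempty-valued $\Phi$ with $G_\delta$ graph occurs precisely when it is lower semicontinuous and has a continuous selection. It also treats arbitrary graphs. Three further theorems complete the picture.

- Without quasiconnectedness, the graph of $\Phi$ can be any bounded analytic set that contains a compact set projecting onto the parameter set, and nothing else.
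- Under strict $m$-convexity, the closures of the values are exactly those swept out by a sequence of equicontinuous paths of continuous selections with a common starting point.
- Under the lower set less order with strict quasiconnectedness, exactly the mappings $\Phi(\lambda)=f(\lambda,[0,1])$ with continuous $f$ occur.

It follows that the upper semicontinuity and compactness assertions of [1] are false.

Section 2 contains the definitions and the tools for constructing problems. Section 3 proves the characterizations.

## 2 Preliminaries

Let $X$ be a real normed space and $\Lambda$ a nonempty compact subset of a normed space $E$. Let $Y$ be a normed space of finite dimension $d\ge1$, and $K\subseteq Y$ a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$. For nonempty $A,A'\subseteq Y$, the relations of [12], in the form used in [1], are
$$A\preceq^m A'\iff A'-k\subseteq A\ \text{ for some }k\in K,$$
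$$A\ll^m A'\iff A'-k\subseteq A\ \text{ for some }k\in\operatorname{int}K.$$
The lower set less relations $A\preceq^lA'$ and $A\ll^lA'$ mean $A'\subseteq A+K$ and $A'\subseteq A+\operatorname{int}K$.

On compact sets, $\preceq^m$ is closed for the Hausdorff metric, since the vectors $k$ involved stay bounded. Fix a linear functional $k^*$ that is positive on $K\setminus\{0\}$, and put $\kappa(A)=\min_{y\in A}k^*(y)$. Then $A\preceq^mA'$ implies $\kappa(A)\le\kappa(A')$, and $A\ll^mA'$ implies $\kappa(A)<\kappa(A')$.

For $S:\Lambda\to2^X$ and $F:X\to2^Y$, consider
$$\text{(PSOP)}\qquad\min F(x)\quad\text{s.t. }x\in S(\lambda).$$
Throughout, a *problem* is an instance of (PSOP) in which $S$ is continuous with nonempty compact values, and $F$ is Hausdorff continuous on $S(\Lambda)$ with nonempty compact values. In particular, the graph $\operatorname{gr}S$ is compact. The level mapping is
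$$L(\lambda,x)=\{x'\in S(\lambda):F(x')\preceq^mF(x)\}.$$
We abbreviate upper and lower semicontinuous to u.s.c. and l.s.c.

**Definition 2.1** [3, 12] A point $x\in S(\lambda)$ belongs to

(i) $E_m(\lambda)$ if $F(x')=F(x)$ for all $x'\in L(\lambda,x)$;

(ii) $W_m(\lambda)$ if no $x'\in S(\lambda)$ satisfies $F(x')\ll^mF(x)$;

(iii) $E_l(\lambda)$ if $x'\in S(\lambda)$ and $F(x')\preceq^lF(x)$ imply $F(x)\preceq^lF(x')$.

**Definition 2.2** (cf. [1, 7, 14]) A problem is *strictly $m$-quasiconnected* if the following holds for every $\lambda$. Whenever $x\ne x'$ lie in $S(\lambda)$ and $F(x),F(x')\preceq^mA$ for a nonempty set $A$, there is a path $\varphi:[0,1]\to S(\lambda)$ from $x$ to $x'$ with $F(\varphi(t))\ll^mA$ for $0<t<1$. Strict $l$-quasiconnectedness is defined in the same way.

The problem is *strictly $m$-quasiconvex* if each $S(\lambda)$ is convex and $\varphi$ can always be taken affine. It is *strictly $m$-convex* if each $S(\lambda)$ is convex and
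$$F(tx+(1-t)x')\ll^m tF(x)+(1-t)F(x')$$
for distinct $x,x'\in S(\lambda)$ and $0<t<1$.

Since $A\subseteq tA+(1-t)A$, strict $m$-convexity implies strict $m$-quasiconvexity.

**Definition 2.3** A problem *represents* $\Phi:\Lambda\to2^{\mathbb R^n}$ if there is a continuous linear map $\pi:X\to\mathbb R^n$ with $\Phi(\lambda)=\pi(E_m(\lambda))$ for all $\lambda$. A problem is *standard* if $F$ is Lipschitz on $X$ with compact convex values, and
$$X=\mathbb R^n\times Z\times E,\qquad S(\lambda)=B\times Q\times\{\lambda\},$$
where $B$ is a closed ball and $Q$ is a compact convex subset of a Hilbert space $Z$. For standard problems, $\pi$ is the projection onto the first factor.

Thus $Q$ contains the auxiliary variables. The last coordinate is fixed, and serves only to let $F$ depend on $\lambda$. Standard problems satisfy all hypotheses of [1, Theorem 3.1] at every parameter.

**Definition 2.4** A mapping $\Phi:\Lambda\to2^{\mathbb R^n}$ is *completely l.s.c.* if there are a Polish space $P$, a continuous open surjection $p:P\to\Lambda$ and a bounded continuous $f:P\to\mathbb R^n$ such that $\Phi(\lambda)=f(p^{-1}(\lambda))$ for all $\lambda$.

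*Remark 2.1* Such a mapping is l.s.c., because $\{\lambda:\Phi(\lambda)\cap U\neq\emptyset\}=p(f^{-1}(U))$. Conversely, a bounded nonempty-valued l.s.c. mapping with $G_\delta$ graph is completely l.s.c.: take $P=\operatorname{gr}\Phi$. A closed-valued l.s.c. mapping has $G_\delta$ graph, since this graph is the zero set of the u.s.c. function $\operatorname{dist}(x,\Phi(\lambda))$.

We use the classical facts on Polish spaces, analytic sets and zero-dimensional spaces from [15, 16], and the following two results.

**Lemma 2.1** [17] *An l.s.c. mapping from a zero-dimensional compact metric space to the nonempty closed subsets of a completely metrizable space has a continuous selection.*

**Lemma 2.2** (Berge's maximum theorem) *Let a jointly continuous real function be minimized over a continuous constraint mapping with nonempty compact values on a compact metric parameter space. Then the mapping of minimizers has compact graph. If the minimizer is always unique, it is continuous.*

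The first proposition turns scalar criteria into a set-valued objective.

**Proposition 2.1** *Let $I$ be a nonempty, at most countable set, with $|I|=1$ if $d=1$. There is a Lipschitz map $\Delta$ from $[0,1]^I$, with the supremum metric, to the convex bodies of $Y$ with the following properties. For functions $q:X\to\mathbb R$ and $g:X\to[0,1]^I$, put $F=qe+\Delta(g)$.*

*(i) $F(x)\preceq^mF(x')$ if and only if $q(x)\le q(x')$ and $g(x)\le g(x')$. The same holds for $\ll^m$ with $q(x)<q(x')$.*

*(ii) If $q$ is strictly convex and each $g_i$ is quasiconvex on a convex set, then $F$ is strictly $m$-quasiconvex there. If each $g_i$ is convex, then $F$ is strictly $m$-convex there.*

*Proof* Take a basis of $Y$ contained in $K$, so that $\mathbb R^d_+\subseteq K$, and use its Euclidean structure. Choose distinct unit vectors $u_i\in\mathbb R^d_+$, none of which is a limit of the others. Choose $\varepsilon_i\in(0,\frac12]$ with $\langle u_i,u_j\rangle\le1-\varepsilon_i$ for $j\ne i$. Define
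$$\Delta(g)=\{y\in\mathbb R^d_+:|y|\le1,\ \langle u_i,y\rangle\le1-\varepsilon_ig_i\text{ for all }i\}.$$
If $\|g-g'\|_\infty=r$, then $(1-r)\Delta(g)\subseteq\Delta(g')$, so $\Delta$ is Lipschitz. Since $(1-\varepsilon_ig_i)u_i\in\Delta(g)$, we have $\Delta(g')\subseteq\Delta(g)$ exactly when $g\le g'$.

Let $A$ be nonempty and bounded, with coordinatewise infimum $a$. We claim that
$$qe+\Delta(g)\preceq^mA\iff A-a\subseteq\Delta(g)\ \text{ and }\ a-qe\in K,\tag{1}$$
and likewise for $\ll^m$ with $\operatorname{int}K$. For sufficiency, take $k=a-qe$. Conversely, suppose $A-k-qe\subseteq\Delta(g)$. Then $a-k-qe\in\mathbb R^d_+\subseteq K$, which gives the second condition. Moreover, $0\le y-a\le y-k-qe$ coordinatewise for $y\in A$, which gives the first.

Assertion (i) is a special case of (1). The first part of (ii) follows from (1) and $\Delta(g)\cap\Delta(g')=\Delta(\max\{g,g'\})$; unbounded sets $A$ play no role. The second part follows from $t\Delta(g)+(1-t)\Delta(g')\subseteq\Delta(tg+(1-t)g')$. □

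**Proposition 2.2** *Let $B,Q$ be as in Definition 2.3, and let $\gamma:\Lambda\times Q\to B$ be continuous. There is a Lipschitz function $h\ge0$ on $B\times Q\times\Lambda$ that vanishes exactly when $x=\gamma(\lambda,z)$, such that $|z|^2+h(x,z,\lambda)$ is strictly convex in $(x,z)$.*

*Proof* By the Stone–Weierstrass theorem, choose $\gamma_j$ with $|\gamma_j-\gamma|\le2^{-j}$, whose coordinates lie in the algebra generated by the Lipschitz functions of $\lambda$ and the continuous linear functionals of $z$. Put
$$\theta_j(w)=(|w|^2-4^{-j})_+^3,\qquad h_j=\theta_j(x-\gamma_j(\lambda,z)).$$
The function $\theta_j$ is convex and $C^2$, and the second $z$-derivatives of $\gamma_j$ are bounded. Hence $h_j+c_j|z|^2$ is convex in $(x,z)$ for some $c_j>0$.

Let $h=\sum_j\eta_jh_j$, with $\eta_j>0$ so small that the series converges in the bounded Lipschitz norm and $\sum_j\eta_jc_j\le\frac12$. Its zero set is as required. The function $|z|^2+h$ is convex, and it is strictly convex on segments along which $z$ varies. A nondegenerate segment with fixed $z$ contains a point with $x\ne\gamma(\lambda,z)$. There some $h_j$ has positive definite Hessian in $x$, so the function is not affine on that segment either. □

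**Proposition 2.3** *Let $I$ be as in Proposition 2.1. Let $g_i:\Lambda\times Q\to\mathbb R$, $i\in I$, be Lipschitz, and quasiconvex in $z$. Let $M(\lambda)$ consist of those $z\in Q$ that have least norm in*
$$\{z'\in Q:g_i(\lambda,z')\le g_i(\lambda,z)\text{ for all }i\}.\tag{2}$$
*If $\gamma:\operatorname{gr}M\to\mathbb R^n$ is uniformly continuous, then $\lambda\mapsto\gamma(\lambda,M(\lambda))$ is represented by a standard strictly $m$-quasiconvex problem with this $Q$. If all $g_i$ are convex in $z$, the problem is strictly $m$-convex.*

*Proof* Extend $\gamma$ to the closure of $\operatorname{gr}M$, and then to $\Lambda\times Q$ by Tietze's theorem. Choose a ball $B$ containing its range, and put $q=|z|^2+h$ with $h$ from Proposition 2.2. After increasing affine changes, each $g_i$ is $1$-Lipschitz with values in $[0,1]$. Extend $q$ and the $g_i$ to $X$, keeping their Lipschitz constants and bounds, and put $F=qe+\Delta(g)$.

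By Proposition 2.1 and the strict convexity of $q$, a point $(x,z,\lambda)$ is $m$-minimal exactly when it minimizes $q$ on the product of $B$ and the set (2). This means that $z\in M(\lambda)$ and $x=\gamma(\lambda,z)$. □

Next we construct a Lipschitz family of measures carried by a zero-dimensional set. Combining such families with Lemma 2.1 is an idea from the theory of Milyutin maps [18, 19].

**Proposition 2.4** *There are a zero-dimensional compact set $D\subseteq\Lambda\times[0,1]$ and measures $\mu_\lambda$ on $[0,1]$, of mass between $\frac12$ and $1$, such that $\{\lambda\}\times\operatorname{supp}\mu_\lambda\subseteq D$ and $a(\lambda,t)=\mu_\lambda([0,t])$ is $1$-Lipschitz in each variable, with $a(\lambda,0)=0$.*

*Proof* Take a dense sequence $(\lambda_i)$ in $\Lambda$. Let $(f_k)_{k\ge1}$ list all functions $N\|\cdot-\lambda_i\|$ with $N,i\in\mathbb N$, and the zero function infinitely often. Let $\beta_k:\mathbb R\to[0,1]$ be smooth and $1$-periodic, vanish near the integers, and have mean $m_k\ge1-2^{-k-1}$. For integers $N_k\ge k$, put $w_0=1$ and
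$$w_k(\lambda,t)=w_{k-1}(\lambda,t)\,\beta_k(N_kt+f_k(\lambda)),\qquad a_k(\lambda,t)=\int_0^tw_k(\lambda,s)\,ds.$$
Let $\tilde\beta_k$ be a periodic primitive of $\beta_k-m_k$. Integration by parts gives
$$N_k(a_k-m_ka_{k-1})=\Big[w_{k-1}\,\tilde\beta_k(N_ks+f_k(\lambda))\Big]_{s=0}^{s=t}-\int_0^t\partial_sw_{k-1}\,\tilde\beta_k(N_ks+f_k(\lambda))\,ds.$$
The right side is Lipschitz in $\lambda$, with a constant independent of $N_k$ and $t$. Choose $N_k$ inductively so that $a_k-m_ka_{k-1}$ is $2^{-k}$-Lipschitz in $\lambda$. Then every $a_k$ is $1$-Lipschitz in each variable.

Let $\mu_\lambda$ have density $\lim_kw_k(\lambda,\cdot)$. Then $a=\lim_k a_k$, and the mass is at least $1-\sum_k(1-m_k)\ge\frac12$. The density vanishes outside the compact set
$$D=\{(\lambda,t):N_kt+f_k(\lambda)\in\operatorname{supp}\beta_k\text{ for all }k\}.$$
On a connected subset of $D$, each function $N_kt+f_k(\lambda)$ avoids the integers, so its oscillation is at most $1$. The indices with $f_k=0$ show that $t$ is constant there. The other indices then show that $\lambda$ is constant. Thus $D$ is totally disconnected, and hence zero-dimensional. □

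We keep $D$, $\mu_\lambda$ and $a$ fixed from now on.

**Proposition 2.5** *Let $P$ be a $G_\delta$ subset of a compact metric space $(\bar P,\rho)$. Let $p:\bar P\to\Lambda$ be continuous, with $p|_P$ open and surjective, and put $P_\lambda=P\cap p^{-1}(\lambda)$. Let $C$ be a Cantor set in a Euclidean space. Then there are open sets $O_j\subseteq\Lambda$ and points $c_j\in C$ with the following property.*

*Suppose that $\ell_j$ are injective affine maps on $[0,1]$, that their ranges are pairwise disjoint and miss $C$, and that $\max_t|\ell_j(t)-c_j|\to0$. Then there are a zero-dimensional compact set $\Gamma\subseteq\Lambda\times(C\cup\bigcup_j\ell_j([0,1]))$ and a continuous $\psi:\Gamma\to\bar P$, with $p(\psi(\lambda,z))=\lambda$, such that:*

*(i) if $\lambda\in O_j$ and $(\lambda,t)\in D$, then $(\lambda,\ell_j(t))\in\Gamma$ and $\psi(\lambda,\ell_j(t))\in P_\lambda$;*

*(ii) if one such $t=t_j$ is chosen for every $j$ with $\lambda\in O_j$, then the points $\psi(\lambda,\ell_j(t_j))$ are dense in $P_\lambda$.*

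*Proof* Fix countable bases of $P$ and $\Lambda$. List all pairs $(V,U)$ of nonempty basic sets with $\overline U\subseteq p(V)$, each infinitely often. For the $i$th pair, cover $\overline U$ by finitely many nonempty open sets $O$ such that $\overline O\subseteq p(V')$ for some open $V'\subseteq V$ of diameter less than $1/i$. This is possible because $p|_P$ is open.

Enumerate the resulting pairs as $(O_j,V_j)$, and pick $y_j\in V_j$. Then $\operatorname{diam}V_j\to0$. Every neighborhood of a point of $P_\lambda$ contains some $V_j$ with $\lambda\in O_j$.

Put $D_j=D\cap(\overline{O_j}\times[0,1])$. On $D_j$, the mapping $(\lambda,t)\mapsto V_j\cap P_\lambda$ is l.s.c., with nonempty closed values in the Polish space $V_j$. By Lemma 2.1 it has a continuous selection $\psi_j$.

Choose a continuous surjection $\psi_0:C\to\bar P$ and points $c_j$ with $\psi_0(c_j)=y_j$. Given the maps $\ell_j$, let $\Gamma$ be the union of the disjoint compact sets
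$$\{(p(\psi_0(c)),c):c\in C\},\qquad\{(\lambda,\ell_j(t)):(\lambda,t)\in D_j\}\quad(j\ge1).$$
Define $\psi$ on these sets by $\psi_0(c)$ and $\psi_j(\lambda,t)$, respectively.

Consider a sequence of points $(\lambda,\ell_j(t))$ of $\Gamma$ along which $j\to\infty$ and $\ell_j(t)\to c$. Then $c_j\to c$, so $c\in C$ and $y_j\to\psi_0(c)$. Therefore $\psi_j(\lambda,t)\to\psi_0(c)$ and $\lambda\to p(\psi_0(c))$. It follows that the graph of $\psi$ is compact, so $\Gamma$ is compact and $\psi$ is continuous. As a countable union of zero-dimensional compact sets, $\Gamma$ is zero-dimensional. Properties (i) and (ii) hold by construction. □

## 3 Characterization of the solution mappings of (PSOP)

We begin with the necessary conditions. The equality $E_m=W_m$ and the lower semicontinuity appear in [14] and [1], and the level mapping argument goes back to [4]. We include their proofs in our setting.

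**Lemma 3.1** *For a strictly $m$-quasiconnected problem,*
$$E_m(\lambda)=W_m(\lambda)=\{x\in S(\lambda):L(\lambda,x)=\{x\}\}.\tag{3}$$
*Every $L(\lambda,x)$ with $x\in S(\lambda)$ meets $E_m(\lambda)$. The mapping $E_m$ is l.s.c., has $G_\delta$ graph, and has a continuous selection.*

*Proof* The last set in (3) lies in $E_m(\lambda)$, and $E_m(\lambda)\subseteq W_m(\lambda)$ by the monotonicity of $\kappa$. If $L(\lambda,x)$ has a second point, Definition 2.2 with $A=F(x)$ shows that $x\notin W_m(\lambda)$. This proves (3). A minimizer of $\kappa\circ F$ on the compact set $L(\lambda,x)$ belongs to $W_m(\lambda)$.

Since the order is closed, $\operatorname{diam}L(\lambda,x)$ is u.s.c. on $\operatorname{gr}S$. Its zero set $\operatorname{gr}E_m$ is therefore $G_\delta$. Let $x\in E_m(\lambda)$ and $\lambda_i\to\lambda$. Choose $x_i\in S(\lambda_i)$ tending to $x$, and $x_i'\in L(\lambda_i,x_i)\cap E_m(\lambda_i)$. Since $\operatorname{diam}L(\lambda_i,x_i)\to0$, we get $x_i'\to x$. Hence $E_m$ is l.s.c.

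Finally, $\phi(x)=\min\{t:F(x)\cap(te-K)\ne\emptyset\}$ is continuous, and $F(x')\preceq^mF(x)$ implies $\phi(x')\le\phi(x)$. Suppose two points minimized $\phi$ on $S(\lambda)$, with value $t$. Then Definition 2.2 with $A=\{te\}$ would give a smaller value. So the minimizer is unique. It lies in $E_m(\lambda)$ by (3), and it is continuous by Lemma 2.2. □

**Theorem 3.1** *Let $d\ge2$ and $\Phi:\Lambda\to2^{\mathbb R^n}$. The following are equivalent.*

*(i) $\Phi$ is represented by a strictly $m$-quasiconnected problem.*

*(ii) $\Phi$ is represented by a standard strictly $m$-quasiconvex problem.*

*(iii) $\Phi$ is completely l.s.c. and has a continuous selection.*

*If $\Phi$ is bounded and has $G_\delta$ graph or closed values, then (iii) means that $\Phi$ is l.s.c. and has a continuous selection. If $\Phi$ has closed values, the equivalence also holds for $d=1$, and one can take $Q=[0,1]$ in (ii).*

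*Proof* Clearly (ii) implies (i). Lemma 3.1, with $P=\operatorname{gr}E_m$, shows that (i) implies (iii). The reformulation of (iii) is Remark 2.1.

Assume (iii). Let $\sigma$ be a continuous selection, and let $P,p,f$ be as in Definition 2.4. Take an embedding $\iota$ of $P$ in the Hilbert cube, and let $\bar P$ be the closure of the image of $(\iota,p,f)$. Then $P$ is a $G_\delta$ subset of the compact space $\bar P$, and $p,f$ extend continuously to $\bar P$. Give $\bar P$ a metric $\rho\le1$.

We shall apply Proposition 2.5. In both cases below, $b_j:\Lambda\to[0,1]$ denotes a $1$-Lipschitz function that is positive exactly on $O_j$.

*Case 1: $\Phi$ has closed values and $d\ge1$.* Take $P=\operatorname{gr}\Phi\times[0,1]$, with the natural maps $p,f$. Then each $P_\lambda$ is compact.

Take a Cantor set $C\subseteq(\frac12,1)$. Inductively choose disjoint nondegenerate closed intervals $I_j\subseteq(\frac12,1)\setminus C$ within $1/j$ of $c_j$. Let $\ell_j$ be the increasing affine map of $[0,1]$ onto $I_j$. Put
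$$\nu_\lambda=\sum_j2^{-j}|I_j|\,b_j(\lambda)\,(\ell_j)_*\mu_\lambda,\qquad g(\lambda,z)=-\nu_\lambda([0,z]).$$
The function $g$ is Lipschitz and monotone in $z$. Use it as the only criterion in Proposition 2.3, with $Q=[0,1]$. Then $M(\lambda)$ consists of $0$ and the points $z>0$ with $\nu_\lambda((s,z))>0$ for all $s<z$. So $M(\lambda)\setminus\{0\}$ is $\Sigma_\lambda=\operatorname{supp}\nu_\lambda$ with at most countably many points removed.

The set $\Sigma_\lambda$ is the closure of the union of the nonempty sets $\ell_j(\operatorname{supp}\mu_\lambda)$ with $\lambda\in O_j$. By Proposition 2.5 and compactness,
$$\{\lambda\}\times\Sigma_\lambda\subseteq\Gamma,\qquad\psi(\lambda,\Sigma_\lambda)=P_\lambda=\{\lambda\}\times\Phi(\lambda)\times[0,1].$$
Thus each $x\in\Phi(\lambda)$ equals $f(\psi(\lambda,z))$ for uncountably many $z\in\Sigma_\lambda$, and hence for some $z\in M(\lambda)$.

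Define $\gamma=f\circ\psi$ on $\Gamma$ and $\gamma(\lambda,0)=\sigma(\lambda)$. This map is continuous on a compact set containing $\operatorname{gr}M$, and $\gamma(\lambda,M(\lambda))=\Phi(\lambda)$. Proposition 2.3 gives (ii).

*Case 2: $\Phi$ is arbitrary and $d\ge2$.* We first produce a dense subset of each $P_\lambda$. A countable product will then add the missing points of $P_\lambda$ and no others.

Let $Q_0$ be the closed unit disc and $C$ a Cantor set in its boundary circle. Inductively choose unit vectors $v_j$ and numbers $\delta_j\in(0,\frac12)$ such that the caps $\{z\in Q_0:\langle v_j,z\rangle\ge1-\delta_j\}$ are pairwise disjoint, miss $C$, and lie within $1/j$ of $c_j$. Put
$$\ell_j(t)=(1-\delta_j+\delta_jt)v_j,\qquad g_j(\lambda,z)=-b_j(\lambda)\,a\Big(\lambda,\frac{(\langle v_j,z\rangle-1+\delta_j)_+}{\delta_j}\Big).$$
Each $g_j$ is nonpositive and Lipschitz, and is quasiconvex in $z$. Let $M_0(\lambda)$ be the associated set from Proposition 2.3.

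At any point, at most one $g_j$ is negative. If none is, the set (2) is $Q_0$, whose point of least norm is $0$. If $g_j$ is negative, then $\lambda\in O_j$, and (2) is a cap whose point of least norm is $\ell_j(t)$ with $t\in\operatorname{supp}\mu_\lambda$. This happens at $z=v_j$ whenever $\lambda\in O_j$. By Proposition 2.5,
$$\psi(\lambda,M_0(\lambda)\setminus\{0\})\ \text{ is a dense subset of }P_\lambda.\tag{4}$$

Identify $Q=Q_0^{\mathbb N}$ with a compact convex subset of a Hilbert space by $(z_k)\mapsto(2^{-k}z_k)$. For the criteria $g_j(\lambda,z_k)$, $j,k\ge1$, we have $M(\lambda)=M_0(\lambda)^{\mathbb N}$.

Let $\Gamma^\infty$ be the compact set of all $(\lambda,z)$ such that $(\lambda,z_1)\in\Gamma$ and, for each $k\ge2$, either $z_k=0$ or $(\lambda,z_k)\in\Gamma$. The subsets $\{z_k=0\}$ are clopen, since otherwise $|z_k|\ge\frac12$. On a connected subset of $\Gamma^\infty$, the point $(\lambda,z_1)$ is constant, and then so is every $z_k$. Hence $\Gamma^\infty$ is zero-dimensional. Write $\omega_k=\psi(\lambda,z_k)$ wherever $z_k\ne0$.

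Write $\bar P\setminus P=\bigcup_iH_i$ with $H_i$ compact, and use the convention $\rho(\cdot,\emptyset)=1$. On $\Gamma^\infty$ define
$$\tau_k=2^{-k-1}\min_{i\le k}\rho(\omega_i,H_i)$$
if $z_1,\dots,z_{k+1}$ are all nonzero, and $\tau_k=0$ otherwise. These functions are continuous and nonincreasing in $k$. In a zero-dimensional separable metric space, disjoint closed sets are separated by a clopen set. So there is a relatively clopen subset $A_k$ of $\{\tau_k>0\}$ such that, within $\{\tau_k>0\}$,
$$\{\rho(\omega_k,\omega_{k+1})\le\tau_k/2\}\subseteq A_k\subseteq\{\rho(\omega_k,\omega_{k+1})<\tau_k\}.$$

Put $\Omega_1=\omega_1$. Put $\Omega_{k+1}=\omega_{k+1}$ on $A_1\cap\dots\cap A_k$, and $\Omega_{k+1}=\Omega_k$ elsewhere. Then
$$\rho(\Omega_{k+1},\Omega_k)\le\tau_k.\tag{5}$$
Suppose $\Omega_k$ is continuous. Then $\Omega_{k+1}$ is continuous on $\{\tau_k>0\}$, in which $A_1\cap\dots\cap A_k$ is clopen. By (5) it is also continuous at the zeros of $\tau_k$. Hence the maps $\Omega_k$ converge uniformly to a continuous $\Omega:\Gamma^\infty\to\bar P$, with $p(\Omega(\lambda,z))=\lambda$.

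Let $z\in M(\lambda)$ with $z_1\neq0$. We claim that $\Omega(\lambda,z)\in P_\lambda$. If $(\lambda,z)$ is outside some $A_k$, then $\Omega$ equals some $\omega_i$, and (4) applies. Otherwise $\Omega_i=\omega_i\in P$ for all $i$, and (5) gives
$$\rho(\Omega,\omega_i)\le2^{-i}\rho(\omega_i,H_i)<\rho(\omega_i,H_i).$$
So $\Omega$ lies in no $H_i$, and the claim follows.

Conversely, let $y\in P_\lambda$ and $s_k=\min_{i\le k}\rho(y,H_i)>0$. By (4), choose $z_k\in M_0(\lambda)\setminus\{0\}$ with $\rho(\omega_k,y)\le2^{-k-4}s_k$. Then $\tau_k\ge2^{-k-2}s_k$ and $\rho(\omega_k,\omega_{k+1})\le\tau_k/2$. Thus $(\lambda,z)$ lies in every $A_k$, and $\Omega(\lambda,z)=y$.

Finally, put $\gamma=f\circ\Omega$ on $\Gamma^\infty$ and $\gamma=\sigma(\lambda)$ on $\{z_1=0\}$. These two compact sets are disjoint and cover $\operatorname{gr}M$, and $\gamma(\lambda,M(\lambda))=\Phi(\lambda)$. Proposition 2.3 completes the proof. □

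For instance, every nonempty bounded analytic subset of $\mathbb R^n$ is the projection of the solution set of a standard strictly $m$-quasiconvex problem. So solution sets need not be compact. The failure of upper semicontinuity can be seen directly.

*Example 3.1* Let $Y=\mathbb R$, $K=\mathbb R_+$, $\Lambda=[0,1]$, $S(\lambda)=[0,1]\times\{\lambda\}$, and
$$F(t,\lambda)=[t^2,\ t^2+1+|\lambda t|].$$
This problem is strictly $m$-convex and satisfies all hypotheses of [1, Theorems 3.1 and 3.2]. On $S(\lambda)$, we have $F(t,\lambda)\preceq^mF(t',\lambda)$ exactly when $t\le t'$ and $\lambda t\ge\lambda t'$. Hence $E_m(0)=W_m(0)=\{(0,0)\}$, while $E_m(\lambda)=W_m(\lambda)=S(\lambda)$ for $\lambda>0$. Neither mapping is u.s.c. at $0$. The error in [1] lies in its Proposition 2.2: the relation $\ll^m$ is not open.

We now drop quasiconnectedness. This is the setting of [1, Theorem 3.1].

**Theorem 3.2** *Let $d\ge1$. A mapping $\Phi:\Lambda\to2^{\mathbb R^n}$ is represented by some problem if and only if*

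*(i) $\operatorname{gr}\Phi$ is bounded and analytic, and*

*(ii) $\operatorname{gr}\Phi$ contains a compact set $G$ that projects onto $\Lambda$.*

*The problem can be chosen standard, with $Q=[0,1]$ and $E_m=W_m$.*

*Proof* For any problem and any $j$, consider the points $(\lambda,x)\in\operatorname{gr}S$ for which some $x'\in L(\lambda,x)$ has $F(x')$ at Hausdorff distance at least $1/j$ from $F(x)$. They form a compact set. Hence $\operatorname{gr}E_m$ is $G_\delta$ in $\operatorname{gr}S$, which gives (i).

The function
$$V(A)=\kappa(A)-\int_Y\exp(-\operatorname{dist}(y,A))\,dy$$
is continuous on nonempty compact sets. If $A'-k\subseteq A$ with $k\in K$, then $V(A)\le V(A')$, with equality only if $k=0$ and $A=A'$. So the minimizers of $V\circ F$ on $S(\lambda)$ are $m$-minimal, and Lemma 2.2 gives (ii).

Conversely, assume (i) and (ii). Take a Cantor set $C\subseteq[0,1]$ containing $0$ and $1$, whose nonempty relatively open subsets have positive measure. Put $\alpha(t)=|C\cap[0,t]|$. Let $T$ be the set of those $t$ that are least among the points with the same value of $\alpha$. It is $C$ without the right endpoints of its gaps, so it is homeomorphic to the irrationals. Hence there is a continuous surjection $t\mapsto(\lambda_t,x_t)$ from $T$ onto $\operatorname{gr}\Phi$.

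Take a ball $B\supseteq\Phi(\Lambda)$, and let
$$H=\operatorname{cl}\{(x_t,t,\lambda_t):t\in T\}\ \cup\ \{(x,t,\lambda):(\lambda,x)\in G,\ t\in[0,1]\}.$$
Apply Proposition 2.1 to $q=t+\operatorname{dist}((x,t,\lambda),H)$ and $g=1-\alpha(t)$.

For every $t$ and $\lambda$, some $x\in B$ satisfies $(x,t,\lambda)\in H$. Thus the least value of $q$ on the feasible points with $g\le1-\alpha(t)$ is the number $t^*\in T$ with $\alpha(t^*)=\alpha(t)$. All points attaining it have the same value of $F$. Therefore
$$E_m(\lambda)=W_m(\lambda)=\{(x,t,\lambda)\in H:t\in T\}.$$
By continuity, the only point of the first part of $H$ lying over $t\in T$ is $(x_t,t,\lambda_t)$. So $\pi(E_m(\lambda))=\Phi(\lambda)$. □

Strict convexity yields much more regularity than strict quasiconvexity, although it still does not yield upper semicontinuity. The condition below is a parametric form of uniform pathwise connectedness [20].

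**Theorem 3.3** *Let $d\ge2$ and $\Phi:\Lambda\to2^{\mathbb R^n}$. The following are equivalent.*

*(i) There are a strictly $m$-convex problem and a continuous linear $\pi$ with $\Phi(\lambda)=\operatorname{cl}\pi(E_m(\lambda))$ for all $\lambda$.*

*(ii) There are continuous maps $f_j:\Lambda\times[0,1]\to\mathbb R^n$, $j\ge1$, such that $\sigma(\lambda)=f_j(\lambda,0)$ does not depend on $j$, the family $\{f_j(\lambda,\cdot):j\ge1,\ \lambda\in\Lambda\}$ is equicontinuous, and*
$$\Phi(\lambda)=\operatorname{cl}\bigcup_jf_j(\lambda,[0,1])\quad\text{for all }\lambda.$$

*The problem in (i) can be chosen standard.*

*Proof* Assume (i). Put $q=\kappa\circ F$ and, for nonempty compact $A$,
$$r_A(x)=\min_{k\in K}\max_{y\in A}\operatorname{dist}(y-k,F(x)).$$
Both functions are nondecreasing in $F(x)$ for $\preceq^m$. On each $S(\lambda)$, $q$ is strictly convex and $r_A$ is convex. The function $r_A(x)$ is $1$-Lipschitz in $A$ and in $F(x)$, and it vanishes exactly when $F(x)\preceq^mA$.

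Let $(A_j,N_j)$ list all pairs consisting of a member of a countable dense subset of $\{F(x):x\in S(\Lambda)\}$ and a positive integer. For $s\in[0,1]$, let $\xi_j(\lambda,s)$ be the unique minimizer of $q+sN_jr_{A_j}$ on $S(\lambda)$. It is continuous and $m$-minimal, and $\xi_j(\lambda,0)$ does not depend on $j$.

Given $x\in E_m(\lambda)$, take indices with $N_j\to\infty$ and $A_j$ within $1/N_j$ of $F(x)$. Comparison with $x$ shows that $r_{A_j}(\xi_j(\lambda,1))\to0$. So all cluster points of $\xi_j(\lambda,1)$ lie in $L(\lambda,x)=\{x\}$. Thus the union of the paths $\xi_j(\lambda,\cdot)$ is dense in $E_m(\lambda)$.

Let $s<s'$, $x=\xi_j(\lambda,s)$, $x'=\xi_j(\lambda,s')$ and $\bar x=(x+x')/2$. Adding the two optimality inequalities gives $r_{A_j}(x')\le r_{A_j}(x)$, and hence $r_{A_j}(\bar x)\le r_{A_j}(x)$. Optimality of $x$ then gives $q(x)\le q(\bar x)$, so
$$q(x')-q(x)\ge q(x)+q(x')-2q(\bar x)\ge0.\tag{6}$$
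By strict convexity and compactness of $\operatorname{gr}S$, for each $\varepsilon>0$ the middle expression has a positive lower bound when $\|x-x'\|\ge\varepsilon$. This bound is independent of $j$ and $\lambda$.

Reparametrize the paths by
$$u=\frac{s+q(\xi_j(\lambda,s))-q(\xi_j(\lambda,0))}{1+q(\xi_j(\lambda,1))-q(\xi_j(\lambda,0))}.$$
The map $(\lambda,s)\mapsto(\lambda,u)$ is a homeomorphism of $\Lambda\times[0,1]$, and the denominators are uniformly bounded. By (6), the new paths are equicontinuous. Applying $\pi$ gives (ii).

Assume (ii). By the Arzelà–Ascoli theorem, the paths $f_j(\lambda,\cdot)$ have compact closure in the uniform norm. Let $\iota$ embed this closure in $\mathcal H=\prod_k[0,2^{-k}]\subseteq\ell^2$. Using partitions of unity, choose Lipschitz maps $u_j:\Lambda\to\mathcal H$ within $1/j$ of $\lambda\mapsto\iota(f_j(\lambda,\cdot))$. Put $w_j=(1,u_j)$, and write the points of $Q=[0,1]\times([0,1]\times\mathcal H)$ as $(v,w)$.

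Let $\chi_j$ be a smooth function that is nonzero exactly on $J_j=(\frac1{2j+1},\frac1{2j})$. We use the three criteria
$$v,\qquad-v,\qquad v^2+\sum_j\eta_j\chi_j(v)^2|w-w_j(\lambda)|^2.$$
The second derivative of $\chi_j^2|w-w_j|^2$ in a direction $(\dot v,\dot w)$ is
$$(\chi_j^2)''\dot v^2|w-w_j|^2+8\chi_j\chi_j'\dot v\langle w-w_j,\dot w\rangle+2\chi_j^2|\dot w|^2,$$
which is at least $-C_j\dot v^2$ for a constant $C_j$. So the third criterion is convex and Lipschitz for sufficiently small $\eta_j>0$.

The first two criteria fix $v$ in (2). The third is either void or restricts $w$ to a ball centered at $w_j(\lambda)$. Hence $M(\lambda)$ consists of the points $(v,0)$ and the points $(v,sw_j(\lambda))$ with $v\in J_j$ and $0\le s\le1$. Let $\gamma$ take the values $\sigma(\lambda)$ and $f_j(\lambda,s)$ at these points.

To prove that $\gamma$ is uniformly continuous, it suffices to show that its values converge along every sequence in $\operatorname{gr}M$ that converges in $\Lambda\times Q$. Along such a sequence $s$ converges, being the first coordinate of $w$.

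- If $s\to0$, the values converge by equicontinuity and the continuity of $\sigma$.
- If $s$ and $v$ have positive limits, then $j$ is eventually constant, and $f_j$ is continuous.
- If $s$ has a positive limit and $v\to0$, then $j\to\infty$ and $u_j(\lambda)$ converges. So the paths $f_j(\lambda,\cdot)$ converge uniformly.

Proposition 2.3 now gives (i). □

**Corollary 3.1** *For every strictly $m$-quasiconnected problem, $\operatorname{cl}E_m(\cdot)$ is Hausdorff continuous outside a meagre subset of $\Lambda$. Conversely, if $d\ge2$ and $N\subseteq\Lambda$ is meagre, there is a standard strictly $m$-convex problem for which $E_m=W_m$ is not u.s.c. at any point of $N$.*

*Proof* By Fort's theorem [21], an l.s.c. mapping into the nonempty closed subsets of a compact metric space is continuous outside a meagre set. With Lemma 3.1, this gives the first assertion.

For the second, cover $N$ by increasing closed nowhere dense sets $N_i$, $i\ge1$. The function $\phi=1-\sum_i2^{-i}\mathbf 1_{N_i}$ is nonnegative and l.s.c. If $i$ is the first index with $\lambda\in N_i$, then $\phi(\lambda)=1-2^{1-i}$, whereas $\phi\ge1-2^{-i}$ on the dense complement of $N_i$. So $\phi$ is not u.s.c. at $\lambda$.

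Choose continuous functions $0\le\phi_j\uparrow\phi$, and apply Theorem 3.3 to $f_j(\lambda,s)=s\phi_j(\lambda)$. We obtain $\operatorname{cl}\pi(E_m(\lambda))=[0,\phi(\lambda)]$. Upper semicontinuity of $E_m$ at a point would imply that of $\phi$ there. □

For $\Lambda=[0,1]$, upper semicontinuity can therefore fail at almost every parameter. Lastly, we show how different the answer is for the lower set less order. The use of a scalarization with a unique minimizer is classical; compare [8].

**Theorem 3.4** *Let $d\ge2$. A mapping $\Phi:\Lambda\to2^{\mathbb R^n}$ is a continuous linear image of $E_l$ for some strictly $l$-quasiconnected problem if and only if $\Phi(\lambda)=f(\lambda,[0,1])$ for a continuous $f:\Lambda\times[0,1]\to\mathbb R^n$. The problem can be chosen standard.*

*Proof* Consider a strictly $l$-quasiconnected problem. For nonempty compact $A$, the function
$$\phi(x,A)=\min\{t:F(x)\preceq^lA+te\}=\max_{y'\in A}\min_{y\in F(x)}\min\{t:y'+te-y\in K\}$$
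is jointly continuous, and is nondecreasing in $F(x)$ for $\preceq^l$. Moreover, $F(x)\ll^lA+te$ implies $\phi(x,A)<t$. So $\phi(\cdot,A)$ has a unique minimizer $\xi(\lambda,A)$ on $S(\lambda)$. It is continuous in $(\lambda,A)$ and lies in $E_l(\lambda)$.

If $x\in E_l(\lambda)$ and $\xi=\xi(\lambda,F(x))$, then $\phi(\xi,F(x))\le0$, so $F(\xi)\preceq^lF(x)$. Minimality gives $F(x)\preceq^lF(\xi)$, and uniqueness gives $x=\xi$. Hence $E_l(\lambda)=\xi(\lambda,\mathcal A)$, where $\mathcal A$ is the space of nonempty compact subsets of a closed ball containing $F(S(\Lambda))$. This space is a locally connected continuum, so it is a continuous image of $[0,1]$ by the Hahn–Mazurkiewicz theorem [22]. This proves necessity.

Conversely, take $h$ from Proposition 2.2 with $Q=[0,1]$ and $\gamma=f$. Since $d\ge2$, the complement of $K\cup(-K)$ is a nonempty open cone. Choose $w$ with $w+se\notin K\cup(-K)$ for $0\le s\le2$. Put
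$$F(x,t,\lambda)=\{(t^2+h(x,t,\lambda))e+tw\},$$
and extend $t^2+h$ to a Lipschitz function on $X$. Strict convexity of $t^2+h$ makes the problem strictly $l$-quasiconnected.

Points with $h>0$ are not minimal. Suppose $h(x,t,\lambda)=0$ and $F(x',t',\lambda)\preceq^lF(x,t,\lambda)$. Then $(t-t')(w+(t+t')e)\in K$, so $t'=t$. It follows that $h(x',t,\lambda)=0$, and so $x'=x$. Therefore $\pi(E_l(\lambda))=f(\lambda,[0,1])$. □

*Remark 3.1* Auxiliary variables cannot be omitted from Theorem 3.1, because a strictly $m$-quasiconnected problem never has exactly two solutions. Suppose $E_m(\lambda)=\{x_1,x_2\}$. By Lemma 3.1, the compact sets $U_i=\{x\in S(\lambda):F(x_i)\preceq^mF(x)\}$ cover $S(\lambda)$. They intersect, since Definition 2.2 with $A=\{te\}$ and large $t$ shows that $S(\lambda)$ is connected.

Let $x$ minimize $\kappa\circ F$ on $U_1\cap U_2$. The path from $x_1$ to $x_2$ given by Definition 2.2 for $A=F(x)$ meets $U_1\cap U_2$. By (3) it does so at an interior point, where $\kappa\circ F$ is smaller than at $x$. This is a contradiction. Hence the single auxiliary variable in the closed-valued case is optimal.

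*Remark 3.2* It is noted in [1] that arcwise connectedness is a weaker assumption than convexity, and that Lipschitz continuity differs from the continuity assumptions used earlier. Theorem 3.1 shows that, in our setting, neither change affects the class of represented mappings. In contrast, passing from strict quasiconvexity to strict convexity, or from $\preceq^m$ to $\preceq^l$, does affect it.

*Remark 3.3* The four classes are distinct, even for closed-valued mappings on $\Lambda=[0,1]$.

- The mapping equal to $\{0,1\}$ at $0$ and to $\{0\}$ elsewhere satisfies the condition of Theorem 3.2, but not that of Theorem 3.1.
- The constant mapping $\{0,1\}$ satisfies the condition of Theorem 3.1, but not that of Theorem 3.3.
- The mapping equal to $\{0\}$ at $0$ and to $[0,1]$ elsewhere satisfies the condition of Theorem 3.3, but not that of Theorem 3.4.

## References

1. Yang, M., Li, T., Xu, G.: Continuity of the solutions sets for parametric set optimization problems. J. Inequal. Appl. **2024**, 62 (2024)
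2. Khan, A.A., Tammer, C., Zălinescu, C.: Set-Valued Optimization. Springer, Heidelberg (2015)
3. Jahn, J., Ha, T.X.D.: New order relations in set optimization. J. Optim. Theory Appl. **148**, 209–236 (2011)
4. Xu, Y.D., Li, S.J.: On the solution continuity of parametric set optimization problems. Math. Methods Oper. Res. **84**, 223–237 (2016)
5. Han, Y., Huang, N.J.: Well-posedness and stability of solutions for set optimization problems. Optimization **66**, 17–33 (2017)
6. Zhang, C.L., Huang, N.: Well-posedness and stability in set optimization with applications. Positivity **25**, 1153–1173 (2021)
7. Han, Y.: Painlevé–Kuratowski convergences of the solution sets for set optimization problems with cone quasiconnectedness. Optimization **71**, 2185–2208 (2022)
8. Chen, B., Han, Y.: Contractibility of the solution sets for set optimization problems. arXiv:2311.15185 (2023)
9. Peng, Z.Y., Zeng, Y., Chuong, T.D., Yun, S., Yang, X.: Solution stability and well-posedness for classes of parametric set optimization problems. J. Optim. Theory Appl. **208**, 17 (2026)
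10. Komiya, H.: Inverse of the Berge maximum theorem. Econ. Theory **9**, 371–375 (1997)
11. Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Autom. Control **60**, 1064–1069 (2015)
12. Karaman, E., Soyertem, M., Güvenç, I.A., Tozkan, D., Küçük, M., Küçük, Y.: Partial order relations on family of sets and scalarizations for set optimization. Positivity **22**, 783–802 (2018)
13. Preechasilp, P., Wangkeeree, R.: A note on semicontinuity of the solution mapping for parametric set optimization problems. Optim. Lett. **13**, 1085–1094 (2019)
14. Ansari, Q.H., Hussain, N., Sharma, P.K.: Convergence of the solution sets for set optimization problems. J. Nonlinear Var. Anal. **6**, 165–183 (2022)
15. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
16. Engelking, R.: Dimension Theory. North-Holland, Amsterdam (1978)
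17. Michael, E.: Selected selection theorems. Am. Math. Mon. **63**, 233–238 (1956)
18. Repovš, D., Semenov, P.V., Ščepin, E.V.: On zero-dimensional Milutin maps and Michael selection theorems. Topol. Appl. **54**, 77–83 (1993)
19. Ageev, S., Tymchatyn, E.D.: On exact atomless Milutin maps. Topol. Appl. **153**, 227–238 (2005)
20. Kuperberg, W.: Uniformly pathwise connected continua. In: Studies in Topology, pp. 315–324. Academic Press, New York (1975)
21. Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102 (1951)
22. Illanes, A., Nadler, S.B.: Hyperspaces: Fundamentals and Recent Advances. Marcel Dekker, New York (1999)
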